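# ON THE EXACT COST OF FINITE MEMORY IN NONPARAMETRIC SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let a density on $R^p$ be estimated at $k$ points by a recursion with $S$ memory states, a clock and random numbers being free. The target is either the kernel-smoothed density or, in a class of analytic densities, the density itself. The estimate is read at time $\lceil\theta n\rceil$, where $\theta>0$ is independent of the data and has a known law. Put $m=nh^p$, with $h$ the bandwidth. We show that if $m^{(k+r)/2}\ll S\ll m^{(k+r+1)/2}$ for an integer $0\le r<k$, then the asymptotic minimax risk under truncated quadratic loss is exactly $E\{\theta/\Lambda(\theta)\}$ times its value with unlimited memory. Here $\Lambda(y)$ is $y$ minus $1-r/k$ times the length of the part of $(0,y)$ on which the absolutely continuous component of the law of $\theta$ has positive density. When $\Lambda(\theta)>0$ a.s., the bound is attained by an asymptotically mixed normal estimator. The lower bound comes from a new inequality for the Fisher information of a recursively computed statistic.

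## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $R^p$. Recursive estimators of $f$, which go back to Wolverton and Wagner [13], allow one to discard the observations and to read off an estimate whenever sampling ends. Their asymptotic normality at a random sample size $N$ was proved by Carroll [5] when $N/n\to1$ in probability. Isogai [8], following Rényi [12], allowed $N/n\to\theta$ for a discrete random variable $\theta$. These results concern particular recursions in exact arithmetic. They leave open how much has to be stored, and how accurate the best recursion with a given storage is.

Inference with finite memory is surveyed by Berg, Ordentlich and Shayevitz [1]. Leighton and Rivest [10] treated time-invariant machines with unlimited data. Braverman, Garg and Woodruff [3] showed that order $\log n$ bits are needed to find the majority of $n$ random bits in one pass. Braverman, Garg and Zamir [4] located at $n^{-1/3}$ the bias below which testing a coin needs polynomially many states. Quan and Lin [11] related rates in one-pass nonparametric regression to the order of the memory. Wu, Wang and Deng [14] studied a Gaussian mean at a fixed sample size, and obtained the order $n^{-1}+S^{-2}$ for the risk in dimension one. These are results on orders of magnitude. We ask for the exact asymptotic efficiency, at a random sample size.

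By a *recursion* we mean a scheme

$$M_j=\Phi_j(M_{j-1},X_j,U_j),\qquad T_j=\psi_j(M_j)\in R^k. \tag{1.1}$$

Here $M_0$ is constant, each $M_j$ has a finite range, the $U_j$ are independent uniform variables independent of the data, and $\Phi_j,\psi_j$ are arbitrary measurable maps. The recursion has *$S$ states* if every $M_j$ takes at most $S$ values. The clock $j$ is not counted as memory.

We determine the best possible performance of (1.1) at $k$ points in two problems: estimation of the kernel-smoothed density, and estimation of an analytic density. Let $m=nh^p$, where $h$ is the bandwidth. The answer has two features which, to our knowledge, are new.

First, efficiency is a step function of the memory. For exponentially distributed $\theta$, for example, it equals $r/k$ throughout the range $m^{(k+r)/2}\ll S\ll m^{(k+r+1)/2}$, for $r=0,\dots,k-1$. We do not treat the windows, of a bounded number of bits, in which the steps occur.

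Second, the nature of $\theta$ matters, although it plays no part in the classical central limit theorem for random sums (see Billingsley [2]). If the law of $\theta$ is known and singular, in particular discrete, the threshold for full efficiency is $m^{k/2}$ states. This many are needed merely to write down the answer. For every other law the threshold is $m^k$.

Section 2 contains the information inequality, which is not restricted to density estimation. Section 3 contains the main theorem and a corollary on recursions that know nothing about the sample size.

## 2. Auxiliary Results

We write $|\cdot|$ for the Euclidean norm, $[\cdot]$ for the integer part, $\lambda$ for Lebesgue measure and $C$ for positive constants. The relation $a_n\ll b_n$ means $a_n=o(b_n)$. The *random rounding* of a real number $t$ is one of its two neighbouring integers, chosen so as to have mean $t$. Its variance is at most $\min\{|t|,1\}$.

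For a recursion run up to time $n$, a *node* is a pair $z=(j,i)$ with $0\le j<n$ and $i$ in the range of $M_j$. Put $w_z=P\{M_j=i\}$. Nodes with $w_z=0$ are omitted from sums. If $v_j=v_j(M_j)$ is a martingale, $\Delta_z$ denotes $v_{j+1}-v_j$ under the condition $M_j=i$.

The first lemma was suggested by Krylov's estimate for the occupation measure of a martingale [9]. We prove it by a direct coupling.

LEMMA 2.1. *Let $v_j=v_j(M_j)$ be a martingale in $R^d$ with $v_0=0$. Then*

$$\sum_z w_z^{1+1/d}\min_{|e|=1}E|e\cdot\Delta_z|\le 32d^{3/2}E|v_n|.$$

PROOF. We construct successively joint laws of $(V,M_j)$ under which $V$ is uniform on $[0,1]^d$ and $M_j$ has its original law. For $j=0$ there is only one such law.

Suppose the law at time $j$ is given, and condition on $M_j=i$. Put $z=(j,i)$. The conditional law $\kappa$ of $V$ has density at most $1/w_z$. Let $c$ be its mean. The ball of radius $w_z^{1/d}/4$ about $c$ has $\kappa$-mass at most $1/2$. Hence some coordinate $l$ satisfies $E_\kappa|V_l-c_l|\ge w_z^{1/d}/(8d)$. Set

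$$\varphi(V)=\operatorname{sgn}(V_l-c_l)-E_\kappa\operatorname{sgn}(V_l-c_l),\qquad g=E_\kappa\{\varphi(V)V\}.$$

Then $|g|\ge g_l=E_\kappa|V_l-c_l|\ge w_z^{1/d}/(8d)$. Set also

$$\chi=\operatorname{sgn}(g\cdot\Delta_z)-E\operatorname{sgn}(g\cdot\Delta_z),$$

which is a function of $M_{j+1}$.

Given $M_j=i$, let $(V,M_{j+1})$ have density $1+\varphi\chi/4$ with respect to the product of $\kappa$ and the original transition law. Since $\varphi$ and $\chi$ are centred and bounded by 2, this is a probability law with the same two marginals as the product. As $E\Delta_z=0$, it gives

$$E(V\cdot\Delta_z)=\tfrac14E|g\cdot\Delta_z|\ge\frac{w_z^{1/d}}{32d}\min_{|e|=1}E|e\cdot\Delta_z|.$$

Doing this for every $i$ defines the law of $(V,M_{j+1})$. Multiply the last inequality by $w_z$ and sum over all nodes. The left side telescopes to $E(V\cdot v_n)\le d^{1/2}E|v_n|$. ∎

In the next proposition, if $\xi$ is the score of a model, then $J$ is the trace of the Fisher information of the final state.

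PROPOSITION 2.2. *Let $\xi_j=\xi(X_j)\in R^k$ have mean zero and covariance at most $I_k$, and put*

$$J=E\Big|E\Big(\sum_{j=1}^n\xi_j\,\Big|\,M_n\Big)\Big|^2 .$$

*Let $\mathcal N$ be any set of nodes, and let $F=\sum_{z\notin\mathcal N}w_z$ be the expected time spent outside it. Then for each integer $0\le r<k$,*

$$J^{1/2}\le\{rn+(k-r)F\}^{1/2}+C_k\big(\#\mathcal N\cdot E|\xi_1|^{r+3}\big)^{1/(r+3)}, \tag{2.1}$$

*where $C_k$ depends only on $k$.*

PROOF. Put $d=r+1$ and $q=r+3$. Let $v_n=E(\sum\xi_j\mid M_n)$, and let $v_j$ be its conditional expectation given $(X_i,U_i)_{i\le j}$. By (1.1), $v_j$ is a function of $M_j$, and $v_0=0$. For $z=(j,i)$ put

$$\beta_z^2=E|\Delta_z|^2,\qquad A_z=E\{(v_{j+1}-v_j)\xi_{j+1}^T\mid M_j=i\}.$$

Since $J=E|v_n|^2=E(v_n\cdot\sum\xi_j)$, we have

$$J=\sum_zw_z\beta_z^2=\sum_zw_z\operatorname{tr}A_z. \tag{2.2}$$

Let $s_1(z)\ge\dots\ge s_k(z)$ be the singular values of $A_z$. The covariance bound, applied to each row of $A_z$, gives $\sum_l s_l(z)^2\le\beta_z^2$. Therefore

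$$\operatorname{tr}A_z\le k^{1/2}\beta_z\qquad\text{and}\qquad\operatorname{tr}A_z\le r^{1/2}\beta_z+ks_d(z).$$

Use the first bound outside $\mathcal N$ and the second in $\mathcal N$. By (2.2) and the Schwarz inequality,

$$J\le\{r(n-F)+kF\}^{1/2}J^{1/2}+k\sum_{z\in\mathcal N}w_zs_d(z). \tag{2.3}$$

For a set $H$ of $d$ coordinates, let $\alpha_{z,H}$ be the minimum of $E|e\cdot\Delta_z|$ over unit vectors $e$ supported on $H$. Let $P$ be the $k\times d$ matrix of the first $d$ left singular vectors of $A_z$. By the Cauchy–Binet formula, some $d\times d$ submatrix $P_H$ has $|\det P_H|\ge\binom kd^{-1/2}$. The singular values of $P_H$ are at most 1, so the smallest is at least $\binom kd^{-1/2}$. Thus every unit vector $e$ supported on this $H$ satisfies

$$|A_z^Te|\ge s_d(z)|P^Te|\ge\tbinom kd^{-1/2}s_d(z).$$

Choose $e$ attaining $\alpha_{z,H}$. Since $q=d+2$, Hölder's inequality gives

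$$|A_z^Te|\le E(|e\cdot\Delta_z|\,|\xi_{j+1}|)\le\alpha_{z,H}^{d/q}\,\beta_z^{2/q}\,(E|\xi_1|^q)^{1/q}.$$

For each fixed $H$, apply Hölder's inequality again, and then Lemma 2.1 to the coordinates of $v_j$ in $H$. We get

$$\sum_{z\in\mathcal N}w_z\alpha_{z,H}^{d/q}\beta_z^{2/q}\le\Big(\sum_zw_z^{1+1/d}\alpha_{z,H}\Big)^{d/q}\Big(\sum_zw_z\beta_z^2\Big)^{1/q}(\#\mathcal N)^{1/q}\le CJ^{1/2}(\#\mathcal N)^{1/q}.$$

Summing over $H$ and inserting the result in (2.3) proves (2.1). ∎

It follows that the best recursion retains, asymptotically, a whole number of dimensions of Fisher information.

COROLLARY 2.3. *Consider a $k$-parameter model at a point where it is differentiable in quadratic mean, with bounded score and nonsingular information matrix $\mathcal I$. Let $\mathcal I_n$ be the information matrix of $M_n$. If $n^{r/2}\ll S_n\ll n^{(r+1)/2}$ for an integer $0\le r<k$, then the supremum of $n^{-1}\operatorname{tr}(\mathcal I^{-1}\mathcal I_n)$ over recursions with $S_n$ states tends to $r$.*

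PROOF. Let $\xi$ be $\mathcal I^{-1/2}$ times the score. The score of a statistic is the conditional expectation of the full score, so $J=\operatorname{tr}(\mathcal I^{-1}\mathcal I_n)$. Taking all nodes for $\mathcal N$ in (2.1) gives $J\le(r+o(1))n$.

Conversely, let $B\to\infty$ slowly. For each $l\le r$, add up $B^{-1}$ times the random roundings of $B\xi_{jl}$. Stop at the time $\tau$ when the sum first leaves $[-Bn^{1/2},Bn^{1/2}]$, or at $\tau=n$ if it has not left by then. These $r$ sums need $O((B^2n^{1/2})^r)$ states, which is at most $S_n$. By Wald's identities and Kolmogorov's inequality, the $l$th stopped sum $V$ satisfies

$$E\Big(V\sum_{j\le n}\xi_{jl}\Big)=E\tau,\qquad EV^2\le(1+B^{-2})E\tau,\qquad E\tau\sim n.$$

By the Schwarz inequality, coordinate $l$ contributes at least $(1-o(1))n$ to $J$. ∎

We shall use the following case of the van Trees inequality (Gill and Levit [6]).

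LEMMA 2.4. *Let $u$ have density $\tau^{-1}\cos^2(\pi u/2\tau)$ on $[-\tau,\tau]$. Given $u$, let $M$ take finitely many values, with positive probabilities that are smooth in $u$ and with Fisher information $\mathcal I(u)$. Then every estimator $\hat u(M)$ satisfies $E(\hat u-u)^2\ge\{E\mathcal I(u)+\pi^2/\tau^2\}^{-1}$.*

The last lemma is Rényi's argument [12] in functional form (compare [2]).

LEMMA 2.5. *Let $\eta_{nj}=\eta_{nj}(X_j,U_j)\in R^k$ be centred, and put $W_n(y)=\sum_{j\le yn}\eta_{nj}$. Suppose that for each $y\ge0$,*

$$\max_{j\le yn}\|\eta_{nj}\|_\infty\to0,\qquad\operatorname{Cov}W_n(y)\to\Lambda(y)I_k,$$

*with $\Lambda$ continuous. If $N_n/n\to\theta$ in probability, then*

$$(N_n/n,\,W_n(N_n/n))\xrightarrow{L}(\theta,\,\Lambda(\theta)^{1/2}Z),$$

*where $Z$ is standard normal in $R^k$ and independent of $\theta$. If $N_n=\lceil\theta n\rceil$ with $\theta$ independent of $(X_j,U_j)_{j\ge1}$, the density of the observations may depend on $n$.*

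PROOF. By the functional Lindeberg theorem, $W_n$ converges weakly to $W\circ\Lambda$, where $W$ is a standard Brownian motion in $R^k$. Deleting a fixed number of initial terms changes $W_n$ by $o(1)$. Hence, for bounded Lipschitz $\varphi$,

$$E\{G\varphi(W_n)\}\to EG\cdot E\varphi(W\circ\Lambda)$$

whenever $G$ is bounded and depends on finitely many $(X_j,U_j)$. By approximation in $L^1$, this extends to $G=E\{g(\theta)\mid (X_j,U_j)_{j\ge1}\}$ for bounded $g$. Thus $(\theta,W_n)$ converges to $(\theta,W\circ\Lambda)$ with independent components. In the independent case this is immediate, even if the density varies. Since the limit process is continuous, we may evaluate at $N_n/n$. ∎

## 3. Main Result

Fix distinct points $x_1,\dots,x_k$ and a bounded continuous density $f_0$ which is positive at these points. Put

$$K_n(x,y)=h_n^{-p}K((x-y)/h_n),\qquad m_n=nh_n^p.$$

We estimate a vector $\mu_n(f)\in R^k$ over a class $\mathcal F$ of densities in one of two settings.

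**Problem I (smoothed density).** The kernel $K$ is bounded and integrable with $\int K=1$, and $h_n\to0$, $m_n\to\infty$. For a fixed $0<Q<1$,

$$\mathcal F=\{f:|f-f_0|\le Qf_0\},\qquad\mu_{nl}(f)=E_fK_n(x_l,X_1).$$

**Problem II (analytic density).** For $\gamma>0$ put $\|g\|_\gamma=(2\pi)^{-p}\int e^{\gamma\max_i|\omega_i|}|\hat g(\omega)|\,d\omega$, where $\hat g$ is the Fourier transform. Assume $\|f_0\|_\gamma<\infty$. For a fixed $0<Q<\min_lf_0(x_l)$,

$$\mathcal F=\{f:\|f-f_0\|_\gamma\le Q\},\qquad\mu_{nl}(f)=f(x_l).$$

Here we take $K(y)=\prod_i\sin y_i/(\pi y_i)$ and $h_n=2\gamma/\log(n+1)$, so that $K(0)=\int K^2=\pi^{-p}$. The norm $\|\cdot\|_\gamma$ is submultiplicative and dominates the supremum norm. Since $\hat K$ is the indicator of $[-1,1]^p$,

$$|E_fK_n(x,X_1)-f(x)|\le n^{-1/2}\|f\|_\gamma. \tag{3.1}$$

In both problems put $\sigma_{nl}^2(f)=\int K^2(y)f(x_l-h_ny)\,dy$. For large $n$ this is bounded away from $0$ and $\infty$ on $\mathcal F$. It tends to $f(x_l)\int K^2$ if $f$ is continuous at $x_l$, and does so uniformly in Problem II.

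For each $n$ we use a recursion, which may depend on $n$. Its standardized error $Z_n(j)$ at time $j$ has coordinates

$$Z_{nl}(j)=(jh_n^p)^{1/2}\{T_{jl}-\mu_{nl}(f)\}/\sigma_{nl}(f).$$

Fix a law $\nu$ on $(0,\infty)$ and numbers $\delta_n\ge1/n$ tending to zero.

DEFINITION. Positive integer-valued random variables $N_n$ are *admissible* if $P\{|N_n/n-\theta|>\delta_n\}\to0$ for some random variable $\theta$ with law $\nu$. Both $N_n$ and $\theta$ may depend on the data.

REMARK. Whenever $N_n/n\to\theta$ in probability, $N_n$ is admissible for a suitable choice of $\delta_n$. With $n$ in the role of the norming sequence, Condition A of Isogai [8] is the case of discrete $\nu$.

Let $\nu'$ be the density of the absolutely continuous part of $\nu$, and let $D=\{y>0:\nu'(y)>0\}$. For $r\in\{0,\dots,k\}$ set

$$\Lambda(y)=y-(1-r/k)\,\lambda(D\cap(0,y)). \tag{3.2}$$

With $\theta$ of law $\nu$ and independent of $(X_j,U_j)_{j\ge1}$, define the asymptotic risk

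$$R=\lim_{L\to\infty}\liminf_{n\to\infty}R_n(L),\qquad R_n(L)=\sup_{f\in\mathcal F}E_f\min\{L,\,|Z_n(\lceil\theta n\rceil)|^2/k\}. \tag{3.3}$$

With unlimited memory the least value of $R$ is 1. This is the case $r=k$ below; for analytic densities, efficiency bounds of this kind are classical (see Golubev and Levit [7]). We often omit the index $n$ from $h$ and $m$.

Our construction needs a preliminary estimate that uses little memory. The next lemma adapts to kernel sums the device of modular counters scheduled by the clock, which appears in Wu, Wang and Deng [14]. Its proof is in the Appendix.

LEMMA 3.1. *Let $B=B_n\to\infty$ be integers with $B\le\log m$. Let $Y_1,Y_2,\dots$ be i.i.d. and integer-valued, with*

$$EY_1=Bh^p\mu,\qquad|\mu|\le C_0,\qquad\operatorname{Var}Y_1\le C_0B^2h^p.$$

*For large $n$ there is a recursion with at most $2Bm^{1/2}$ states, depending only on $n,h,B,C_0$, which reads at most $n/B$ of the $Y_j$ and returns $\tilde\mu$ with*

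$$P\{|\tilde\mu-\mu|>16Bm^{-1/2}\}\le C/B.$$

THEOREM. *Consider Problem I or II, and let $r\in\{0,\dots,k\}$.*

*(a) If $S_n\ll m_n^{(k+r+1)/2}$, or if $r=k$, then all recursions with $S_n$ states satisfy*

$$R\ge E\{\theta/\Lambda(\theta)\},$$

*where $\theta/0=\infty$. If $S_n\ll m_n^{k/2}$, then $R=\infty$.*

*(b) If $S_n\gg m_n^{(k+r)/2}$ and $\Lambda(\theta)>0$ a.s., then there are recursions with $S_n$ states, depending on $\nu$ and $(\delta_n)$, such that*

$$Z_n(N_n)\xrightarrow{L}\{\theta/\Lambda(\theta)\}^{1/2}Z \tag{3.4}$$

*for every $f\in\mathcal F$ and every admissible $N_n$. Here $Z$ is standard normal in $R^k$ and independent of $\theta$. For these recursions the lower limit in (3.3) is a limit, and $R=E\{\theta/\Lambda(\theta)\}$.*

EXAMPLE. Let $r<k$. If $\nu$ has a positive density on $(0,\infty)$, the constant is $k/r$. If $\nu$ is uniform on $(1,2)$ and $r=0$, it is $3/2$. It equals 1 if and only if $\nu$ is singular, because $\lambda(D\cap(0,y))>0$ for almost every $y\in D$.

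PROOF OF (a). We may assume $R<\infty$. Since $R_n(L)$ increases with $L$, there is a subsequence along which $\limsup R_n(L)\le R$ for every $L$. We work along it. Then $Z_n(\lceil\theta n\rceil)$ is tight, uniformly in $f$.

*Step 1. A family of densities.* The measures $f_0\,dy$ and the point masses at $x_1,\dots,x_k$ are linearly independent. By uniqueness of Fourier transforms, there are real trigonometric polynomials $\chi_1,\dots,\chi_k$ with $\int\chi_lf_0=0$, $\chi_l(x_l)=1$, and $\chi_l(x_{l'})=0$ for $l'\ne l$.

Put $h'=h$ in Problem I, and $1/h'=1/h-h^{-1/2}$ in Problem II. In both cases $h'/h\to1$. Let $K'$ be $K_n$ with bandwidth $h'$, and set

$$\sigma_l^2=f_0(x_l)\int K^2,\qquad\zeta_l(y)=h^{p/2}\{K'(x_l,y)-E_{f_0}K'(x_l,X_1)\}/\sigma_l.$$

The subtracted mean is bounded. Also $\int|K(y)K(y+t)|\,dy\to0$ as $|t|\to\infty$, because $K\in L^2$. Hence

$$\sup|\zeta|\le Ch^{-p/2},\qquad E_{f_0}\zeta\zeta^T\to I_k. \tag{3.5}$$

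Fix $\tau>0$ and $0<\eta<\min\{Q,1/4\}$. Consider

$$f_{a,u}=f_0\,(1+a\cdot\chi+n^{-1/2}u\cdot\zeta),\qquad a\in[-c,c]^k,\quad u\in[-\tau,\tau]^k.$$

If $c>0$ is small and $n$ is large, then $|f_{a,u}-f_0|\le\eta f_0$ and $f_{a,u}\in\mathcal F$. In Problem II the latter follows from $\|f_0\,a\cdot\chi\|_\gamma\le Cc$ and

$$\|n^{-1/2}f_0\zeta_l\|_\gamma\le Cn^{-1/2}h^{-p/2}e^{\gamma/h'}\le Ch^{-p/2}\exp(-\gamma h^{-1/2})\to0.$$

The map $a\mapsto\mu_n(f_{a,0})$ is affine, and its matrix tends to $\operatorname{diag}(f_0(x_l))$. Uniformly in $a$ and $u$,

$$\mu_{nl}(f_{a,u})=\mu_{nl}(f_{a,0})+m^{-1/2}\sigma_l\{u_l+o(1)\}. \tag{3.6}$$

In Problem I this follows from (3.5). In Problem II it follows because $K(0)=\int K^2$ and $K$ vanishes at infinity.

The score of one observation with respect to $u$ is $n^{-1/2}\xi$, where $\xi=\zeta f_0/f_{a,u}$. By (3.5), for large $n$,

$$E\xi\xi^T\le(1+2\eta)I_k,\qquad E|\xi|^{r+3}\le Ch^{-p(r+1)/2}. \tag{3.7}$$

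Give $a$ the uniform law and, independently, give each $u_l$ the law in Lemma 2.4. A bar will indicate averaging over this prior.

*Step 2. Few states are available while an estimate is held.* Suppose $r<k$. Choose $\omega_n\to\infty$ so slowly that $\omega_n^kS_n\ll m^{(k+r+1)/2}$, and put

$$\mathcal N_a=\{(j,i):|\psi_j(i)-\mu_n(f_{a,0})|\le\omega_nm^{-1/2}\},\qquad e_n(j)=\bar P\{(j,M_j)\notin\mathcal N_a\}.$$

By the property of the affine map above, every fixed node $z$ satisfies

$$\bar P\{z\in\mathcal N_a\}\le C\omega_n^km^{-k/2}. \tag{3.8}$$

Tightness, (3.6) and $\theta>0$ imply

$$\int e_n(\lceil yn\rceil)\,\nu(dy)\to0. \tag{3.9}$$

If $S_n\ll m^{k/2}$, we can also arrange $\omega_n^kS_n\ll m^{k/2}$. Then (3.8) gives $e_n(j)\to1$ uniformly in $j$, contrary to (3.9). This proves the last assertion of (a).

In general, (3.9) shows that $e_n(\lceil yn\rceil)\to0$ in Lebesgue measure on bounded parts of $D$. Hence, for each $y>0$,

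$$n^{-1}\sum_{j<\lceil yn\rceil}e_n(j)\le y-\lambda(D\cap(0,y))+o(1). \tag{3.10}$$

*Step 3. The information in the state.* Let $\bar J(y)$ be the prior mean of the trace of the Fisher information about $u$ in $M_{\lceil yn\rceil}$. By (3.8), the mean number of nodes of $\mathcal N_a$ before time $\lceil yn\rceil$ is $o(nm^{(r+1)/2})$. Its product with the moment bound in (3.7) is $o(n^{(r+3)/2})$.

Apply Proposition 2.2 under each $f_{a,u}$, up to time $\lceil yn\rceil$, to $(1+2\eta)^{-1/2}\xi$ and $\mathcal N_a$. By the preceding estimate, the last term in (2.1) is $o(n^{1/2})$ in $L^2$ of the prior. Minkowski's inequality and (3.10) now give

$$\limsup\bar J(y)\le(1+2\eta)\big[ry+(k-r)\{y-\lambda(D\cap(0,y))\}\big]=(1+2\eta)k\Lambda(y). \tag{3.11}$$

For $r=k$ we have $\Lambda(y)=y$, and (3.11) follows directly from (3.7).

*Step 4. The risk.* Let $j=\lceil yn\rceil$. Let $\hat u_l$ be the point of $[-\tau,\tau]$ nearest to $m^{1/2}\{T_{jl}-\mu_{nl}(f_{a,0})\}/\sigma_l$. The probabilities of the values of $M_j$ are polynomials in $u$, and the support does not depend on $u$. Apply Lemma 2.4 conditionally on $a$ and the other coordinates of $u$. By Jensen's inequality,

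$$k^{-1}\bar E|\hat u-u|^2\ge\{\bar J(y)/k+\pi^2/\tau^2\}^{-1}.$$

For large $n$ we have $\sigma_{nl}^2(f_{a,u})\le(1+2\eta)\sigma_l^2$. Also $|\hat u-u|^2\le4k\tau^2$. Thus, if $4y\tau^2\le L$, (3.6) gives

$$\min\{L,|Z_n(j)|^2/k\}\ge\frac{y|\hat u-u|^2}{(1+2\eta)k}-o(1).$$

Integrate over $y\le L/(4\tau^2)$ with respect to $\nu$. Using (3.11) and Fatou's lemma, and then letting $L\to\infty$, we obtain

$$R\ge\frac1{1+2\eta}\,E\,\frac{\theta}{(1+2\eta)\Lambda(\theta)+\pi^2/\tau^2}.$$

Letting $\tau\to\infty$ and $\eta\to0$ proves (a).

PROOF OF (b). The recursion will keep kernel sums only modulo a number slightly larger than their fluctuations. It acquires the missing leading digits when sampling is likely to end.

Choose integers $B\to\infty$ with $B\le\log m$ and $B^{4k}m^{(k+r)/2}\ll S_n$. Put $\rho=\lceil m^{1/2}\rceil$.

*Step 1. Integer increments.* In Problem I put $\tilde K=K$. In Problem II let $\tilde K$ have a smooth even Fourier transform with values in $[0,1]$, equal to 1 on $[-1,1]^p$ and to 0 outside a larger cube. Let that cube shrink to $[-1,1]^p$ so slowly that $\int|\tilde K|=o(B)$. Then $\tilde K$ is uniformly bounded, converges to $K$ in $L^2$, and still satisfies (3.1).

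Let $Y_{jl}$, $l\le k$, be conditionally independent random roundings of $B\tilde K((x_l-X_j)/h)$. Write $EY_{jl}=Bh^p\mu_l^*$. The variance due to rounding is at most $CBh^p\int|\tilde K|=o(B^2h^p)$. Hence, uniformly on $\mathcal F$,

$$|Y_{jl}|\le CB,\qquad|\mu_l^*|\le C,\qquad\mu_l^*-\mu_{nl}(f)=o(m^{-1/2}),$$

$$\operatorname{Cov}Y_j=B^2h^p\{\operatorname{diag}(\sigma_{nl}^2)+o(1)\}. \tag{3.12}$$

*Step 2. The schedule.* Given $\varepsilon>0$, take $y_0\ge1/\varepsilon$ with $\nu((0,y_0))>1-\varepsilon$. Let $D_0$ be a Lebesgue null set carrying the singular part of $\nu$. Approximate $(D\cup D_0)\cap(0,y_0)$ in the measure $\nu+\lambda$. This gives a finite union $G$ of open intervals, with disjoint closures in $(0,y_0)$, such that

$$\nu(G)>1-2\varepsilon,\qquad\lambda((G\triangle D)\cap(0,y_0))<\varepsilon.$$

The recursion has $k$ counters modulo $B^3\rho$. While counter $l$ is *active*, it adds $Y_{jl}$. When it becomes inactive, it is rounded down to a multiple of $\rho$, so that it has only $B^3$ possible values. There are three kinds of periods.

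1. In the $[n/B]$ steps before each interval of $nG$, no counter is active. Lemma 3.1 is run for the $k$ coordinates in parallel and produces $\tilde\mu\in R^k$.
2. During an interval of $nG$, the vector $\tilde\mu$ is kept. The interval is cut into rounds of length at most $\varepsilon n$, and each round into $k$ equal parts. In the $i$th part, the counters $i+1,\dots,i+r$ (mod $k$) are active.
3. At all other times, $\tilde\mu$ is erased and all counters are active.

Periods of the first two kinds need at most $(2Bm^{1/2})^kB^{3k}\rho^r$ states. Those of the third kind need $(B^3\rho)^k$. Both numbers are at most $S_n$ for large $n$.

Let $s$ be the number of changes in this schedule. It is bounded in terms of $\varepsilon$. Now let $\varepsilon=\varepsilon_n\to0$ so slowly that the following hold: $s=o(B)$; the gap before each interval of $G$ is longer than $2/B$; and the points at distance more than $\delta_n$ from the complement of $G$ have $\nu$-mass at least $1-3\varepsilon$. Then $P\{N_n/n\in G\}\to1$ for every admissible $N_n$.

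Let $n_l(j)$ be the number of times up to $j$ at which counter $l$ is active. It is not random. Periods of the first kind take at most $sn/B=o(n)$ steps. By the choice of $G$,

$$n_l([yn])/n\to\Lambda(y)\quad\text{locally uniformly in }y. \tag{3.13}$$

If $j/n\in G$ and $n_l(j)>0$, take the integer which is congruent to counter $l$ and nearest to $n_l(j)Bh^p\tilde\mu_l$. Let $T_{jl}$ be this integer divided by $n_l(j)Bh^p$. Otherwise put $T_{jl}=0$.

*Step 3. The limit law.* Let $\Sigma_l(j)$ be the exact sum of the increments that counter $l$ has added up to time $j$, and put

$$W_{nl}(y)=\frac{\Sigma_l([yn])-E\Sigma_l([yn])}{B\sigma_{nl}m^{1/2}}.$$

By (3.12) and (3.13), Lemma 2.5 applies to $W_n$.

Write $N=N_n$. At time $N$, counter $l$ is congruent to $\Sigma_l(N)-\Gamma_l$, where the total rounding loss satisfies $0\le\Gamma_l\le s\rho=o(Bm^{1/2})$. With probability $1-O(s/B)$, every preliminary estimate is within $16Bm^{-1/2}$ of the corresponding $\mu_l^*$. Hence, on the event $N/n\in G$,

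$$\Sigma_l(N)-\Gamma_l-n_l(N)Bh^p\tilde\mu_l=O_P(B^2m^{1/2})=o_P(B^3\rho).$$

So, with probability tending to one, the integer used in $T_{Nl}$ is $\Sigma_l(N)-\Gamma_l$. Since $\Lambda(\theta)>0$ a.s., we obtain

$$Z_{nl}(N)=(N/n)^{1/2}\frac{n}{n_l(N)}W_{nl}(N/n)+o_P(1).$$

Lemma 2.5 and (3.13) give (3.4).

If $N=\lceil\theta n\rceil$ with $\theta$ independent, the argument holds along every sequence of densities in $\mathcal F$. Hence

$$R_n(L)\to E\min\{L,\ \theta|Z|^2/(k\Lambda(\theta))\}.$$

Letting $L\to\infty$ proves the last assertion. ∎

Finally we consider a single recursion which knows neither $n$ nor $\nu$, as is the case for the classical recursive estimators.

COROLLARY 3.2. *Consider Problem II. Let $b>0$, with $2b$ not an integer, and put $r=\min\{k,[2b]-k\}$. Every recursion in which $M_j$ takes $O(j^b)$ values satisfies*

$$\lim_{L\to\infty}\limsup_{j\to\infty}\sup_{f\in\mathcal F}E_f\min\{L,|Z_j(j)|^2/k\}\ge k/r, \tag{3.14}$$

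*where the right side is read as $\infty$ if $r\le0$. If $r\ge1$, one such recursion attains equality and has the following property. For every $f\in\mathcal F$, and every $N=N_n$ with $N/n$ converging in probability to a positive random variable,*

$$(Nh_N^p)^{1/2}\big(T_{Nl}-f(x_l)\big)_{l\le k}\xrightarrow{L}N\Big(0,\ \frac kr\,\pi^{-p}\operatorname{diag}(f(x_l))\Big).$$

PROOF. Freeze the recursion at time $n$, so that it has $O(n^b)$ states. Apply part (a) of the Theorem with $\nu$ uniform on $(0,1)$, noting that $m_n=n^{1-o(1)}$. For $j=\lceil yn\rceil$, the normings of $Z_n(j)$ and $Z_j(j)$ are asymptotically equal, uniformly in $f$. Fatou's lemma for bounded functions shows that the left side of (3.14) is at least $R$. This proves (3.14).

For $r\ge1$ put $t_0=0$ and $t_i=[e^{\sqrt i}]$ for $i\ge1$. Use $k$ integer counters. For $t_i<j\le t_{i+1}$, the counters $i+1,\dots,i+r$ (mod $k$) are active, and an active counter $l$ adds the random rounding of $K_j(x_l,X_j)$. At time $t_i$, $i\ge1$, round every counter down to a multiple of $\lceil t_i^{1/2}/i^2\rceil$. Let $T_{jl}$ be counter $l$ divided by its number $n_l(j)$ of active steps, or 0 if there are none.

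At time $j$, an active counter has at most $j^{1+o(1)}$ values and an inactive one at most $j^{1/2+o(1)}$. The total is at most $j^{(k+r)/2+o(1)}=O(j^b)$.

Both $t_{i+1}/t_i$ and the ratio of consecutive block lengths tend to 1, so $n_l(j)\sim rj/k$. Up to time $j$, the loss from rounding down is $O(j^{1/2})$. By (3.1), so is the accumulated bias. Both are negligible against $(jh_j^{-p})^{1/2}$.

The rounded vector at time $j$ has covariance $h_j^{-p}\{\pi^{-p}\operatorname{diag}(f(x_l))+o(1)\}$, and $h_j$ is slowly varying. Multiply the centred increments of counter $l$ by $\{\pi^ph_n^p/(nf(x_l))\}^{1/2}$. They then satisfy Lemma 2.5 with $\Lambda(y)=ry/k$, which gives the stated limit law. For $N=n$ the argument holds along every sequence in $\mathcal F$, and this gives equality in (3.14). ∎

## Appendix

PROOF OF LEMMA 3.1. We find the digits of $\mu$ in base 16, beginning with the least significant. Let $\kappa$ be the integer with $16^\kappa\le m^{1/2}/B<16^{\kappa+1}$. Fix a positive integer $c$ with $16^c>2C_0+2$. Set

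$$\ell_i=16^{i-\kappa},\qquad g_i=B4^i\ell_i^{-2},\qquad n_i=\lceil g_ih^{-p}\rceil\qquad(0\le i\le\kappa+c).$$

For large $n$ we have $\kappa\ge c$, $h\le1$ and $g_i\ge1$.

In stage $i=1,\dots,\kappa+c$, let $y_i$ be the sum of $n_i$ fresh variables $Y_j$ divided by $Bg_i$. Its bias is at most $C/g_i$, and so is its variance. By Chebyshev's inequality,

$$P\{|y_i-\mu|>\ell_{i-1}/4\}\le C/(B4^i). \tag{A.1}$$

Put $a_0=0$, and let $a_i$ be the point of $a_{i-1}+\ell_{i-1}\mathbb Z$ nearest to $y_i$, ties being broken upwards.

With probability at least $1-C/B$, none of the events in (A.1) occurs. In that case $|a_1-\mu|\le\ell_0\le16Bm^{-1/2}$, and for $i\ge2$,

$$|a_1-y_i|\le\ell_0+\ell_{i-1}/4<\ell_{i-1}/2.$$

By induction $a_i=a_1$ for all $i\ge1$. Define $\tilde\mu$ as the representative of $a_{\kappa+c}$ modulo $\ell_{\kappa+c}=16^c$ in $[-16^c/2,16^c/2)$. Since $|a_1|\le C_0+1$, we get $\tilde\mu=a_1$, which has the required accuracy.

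It remains to count states and observations. The residue of $a_i$ modulo $\ell_i$ has $16^i$ possible values. It is determined by $a_{i-1}$ modulo $\ell_{i-1}$ and $y_i$ modulo $\ell_i$. The latter is determined by the sum of the $Y_j$ modulo the integer

$$Bg_i\ell_i=B^24^{2\kappa-i}\le Bm^{1/2}.$$

Divide stage $i$ into $16^{i-1}$ slots of length $n_i$, one for each value of the old residue. The recursion holds the old residue until the slot assigned to it begins. During that slot it holds only the modular sum, since the clock identifies the old residue. Afterwards it holds the new residue. The slot used depends only on earlier stages, so (A.1) remains valid.

The number of states is at most

$$16^{i-1}+Bm^{1/2}+16^i\le2Bm^{1/2}$$

for large $n$. The number of observations is

$$\sum_{i\ge1}16^{i-1}n_i\le h^{-p}B\,16^{2\kappa}\sum_{i\ge1}4^{-i}\le n/B.$$

This proves the lemma. ∎
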